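# Worst-case strength of bottleneck cover and $(\ell,S)$ inequalities for the lot-sizing polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottleneck cover inequalities remove every fractional extreme point of the linear programming relaxation of capacitated lot-sizing, whereas the $(\ell,S)$ inequalities ignore the capacities. We ask how close each family comes to the lot-sizing polytope. We work in the bottleneck flow model, where production may fall short of demand, and measure the factor by which production must be scaled, at fixed setups, to reach the polytope. For the $(\ell,S)$ inequalities the worst-case factor over all demands and capacities is exactly $3/4$. For the unlifted bottleneck cover inequalities it lies between $1/2$ and $1-1/e$. Measured against valid inequalities with 0–1 production coefficients, their factor is exactly $1-1/e$, the same as with no cuts at all.

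## 1. Introduction

In the lot-sizing problem one chooses the periods in which to set up production, and the quantities to produce, subject to production capacities and known demands. Let $[i,k]:=\{j\in\mathbb Z: i\le j\le k\}$, $N:=[1,n]$, $y(S):=\sum_{i\in S}y_i$ and $z^+:=\max\{z,0\}$. Numbering the periods backwards, Atamtürk and Muñoz [4] write the feasible set as the *bottleneck flow model*
$$F:=\{(x,y)\in\{0,1\}^n\times\mathbb R^n_+ :\ y([1,i])\le u_i,\ \ y_i\le a_ix_i\ \text{ for } i\in N\}.$$
Here $x_i$, $y_i$ and $a_i$ are the setup, production and capacity of period $i$, and $u_i$ is the total demand of the last $i$ periods of the horizon, with $u_0=0$. Demand that is not produced is met from initial stock or, equivalently, lost. The largest production available from a set $S$ of periods is
$$\zeta(S)=\min_{0\le k\le n}\{u_k+a(S\cap[k+1,n])\}.\tag{1}$$

For $S=\{s_1<\dots<s_p\}$ let $\lambda_i=\zeta(\{s_1,\dots,s_{i-1}\})+\sum_{j\ge i}a_{s_j}-u_{s_p}$. If some $\lambda_i$ is positive, then $S$ gives the *bottleneck cover inequality* [4]
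$$y(S)+\sum_{i=1}^p\min\{a_{s_i},(a_{s_i}-\lambda_i)^+\}(1-x_{s_i})\le u_{s_p}.\tag{2}$$
These inequalities cut off every fractional extreme point of the linear programming relaxation $LF$ of $F$ [4, Theorem 1]. The experiments in [4] compare them with the $(\ell,S)$ inequalities of Barany et al. [5], which in this model read
$$y([1,\ell])+y(T)\le u_\ell+\sum_{i\in T}(u_i-u_\ell)x_i,\qquad \ell\in[0,n],\ T\subseteq[\ell+1,n].\tag{3}$$
Let $BF$ and $UF$ be obtained from $LF$ by adding all inequalities (2) and all inequalities (3), respectively.

Removing every fractional extreme point says little about how much of the relaxation is removed. We therefore ask how far $LF$, $BF$ and $UF$ can be from $conv(F)$. For a relaxation $P$ with $conv(F)\subseteq P\subseteq LF$ let
$$\rho(P):=\max\{\rho\in[0,1] : (x,\rho y)\in conv(F)\text{ for all }(x,y)\in P\}.$$
Call a valid inequality $y(S)\le\pi_0+\pi x$ a *rank inequality*. Examples are (2), (3), the flow cover inequalities [15], the submodular inequalities [19] and the $(k\ell SI)$ inequalities [16]. Let $\sigma(P)$ be the largest $\sigma\in[0,1]$ such that $(x,\sigma y)$ satisfies all rank inequalities whenever $(x,y)\in P$. Clearly $\rho(P)\le\sigma(P)$. The table gives the infima over all instances of each class.

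| Relaxation | $\rho$, any capacities | $\sigma$, any capacities | $\rho$, $a_i=u_i$ | $\rho$, $a_i=a\le u_1$ |
|---|---|---|---|---|
| $LF$ or $BF$ | in $[1/2,\,1-1/e]$ | $1-1/e$ | $1-1/e$ | $\sqrt3-1$ |
| $UF$ or $UF\cap BF$ | $3/4$ | $3/4$ | $1$ (by [5]) | at least $3/4$ |

The main result is the entry $\rho=3/4$. Thus a polynomially separable family of cuts, whose coefficients do not involve the capacities, approximates every capacitated lot-sizing polytope in the production variables. In the worst case it does so strictly better than the bottleneck covers. The entry $[1/2,\,1-1/e]$ is not determined exactly.

Earlier guarantees for lot-sizing relaxations concern the cost of meeting all demand. Carnes and Shmoys [6] obtain the factor 2 for a single item using flow cover type inequalities. Levi et al. [13] and Li [14] obtain constant factors for multi-item problems. Our measure is different, and we make no claim on the ratio of minimum costs. Further inequalities for capacitated paths are given in [3]. Comparing families of inequalities by a worst-case scaling factor follows Goemans [11]; see also Carr and Vempala [7].

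The closest precedent for the constant $3/4$ is budgeted allocation, where it is the integrality gap of the assignment relaxation (Andelman and Mansour [2], Chakrabarty and Goel [8], Srinivasan [18]). A bidder in that problem corresponds to the case $u_1=\dots=u_n$ with total production as the objective. Theorem 1 allows arbitrary nested bounds and gives the guarantee for every period simultaneously.

Section 2 treats arbitrary capacities. Section 3 treats the uncapacitated and constant-capacity cases, and Section 4 lists the questions that remain.

## 2. Polyhedral analysis

**Assumptions.** *Throughout, $0<a_i\le u_i$ for all $i\in N$ and $u_1\le\dots\le u_n$.*

These assumptions are without loss of generality [4]. We use the following monotonicity without further mention: if $(x,y)\in conv(F)$, $x\le x'\le\mathbf 1$ and $0\le y'\le y$, then $(x',y')\in conv(F)$.

We prove membership in $conv(F)$ by exhibiting a random point of $F$ with the required expectation. Sets are identified with their incidence vectors, and $|W|$ denotes the length of a subset $W$ of the line.

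### 2.1. Random setups

The first proposition is the standard description of a sum of polymatroids (Edmonds [10]).

**Proposition 1.** *Let $X$ be a random subset of $N$, and let $\bar y\ge0$ satisfy $\bar y(T)\le\mathbb E\,\zeta(X\cap T)$ for all $T\subseteq N$. Then there is $Y=Y(X)$ with $(X,Y)\in F$ and $\mathbb EY=\bar y$.*

*Proof.* The attainable vectors $\mathbb EY$ form a down-monotone polytope in $\mathbb R^n_+$. For fixed $X$, the feasible vectors $Y$ form a polymatroid with rank function $T\mapsto\zeta(X\cap T)$. Let $w\ge0$ and $T_z=\{i:w_i>z\}$. By the greedy algorithm,
$$\max\ w\cdot\mathbb EY=\int_0^\infty\mathbb E\,\zeta(X\cap T_z)\,dz\ \ge\ w\cdot\bar y .$$
Hence $\bar y$ cannot be separated from the polytope. □

### 2.2. The $(\ell,S)$ inequalities

Choosing the setups independently cannot give a factor above $1-1/e$, as $a_i=u_i=1$, $x_i=y_i=1/n$ shows. We correlate them by representing periods as intervals on the axis of cumulative demand.

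**Definition 1.** *A* window system *on $(p,q]$ is a finite family of nonempty intervals $W_i=(l_i,r_i]\subseteq(p,q]$, $i\in I$. A* plan *is a pair $(X,Y)$ with $X\in\{0,1\}^I$, $0\le Y_i\le|W_i|X_i$ and*
$$\sum_{i:\,r_i\le v}Y_i\le v-p\qquad\text{for all }v\in[p,q].\tag{4}$$
*A vector $x\in[0,1]^I$ is* admissible *if*
$$\sum_{i\in I}x_i\,|W_i\cap(p,v]|\le v-p\qquad\text{for all }v\in[p,q].\tag{5}$$

After sorting by $r_i$, the plans are the points of the bottleneck flow model with $a_i=|W_i|$ and $u_i=r_i-p$. Condition (5) has the form of Horn's condition for preemptive scheduling [12].

**Lemma 1.** *Let $x$ be admissible and let $X$ be a random subset of $I$ with $\mathbb EX=x$. Suppose that, for every $T\subseteq I$ and $s\in(p,q]$, the number of $i\in X\cap T$ with $s\in W_i$ is confined to two consecutive integers. Then there is a random plan $(X,Y)$ with $\mathbb EY_i=\frac34|W_i|x_i$ for all $i$.*

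*Proof.* Fix $T$, let $C(s)$ be the number in the statement, and put $c=\mathbb EC$. By Proposition 1 it suffices to show that $\mathbb E\,\zeta(X\cap T)\ge\frac34\int_p^qc$. A window that ends by $v$ lies in $(p,v]$, so (1) gives
$$\zeta(X\cap T)\ \ge\ \int_p^qC-\max_{v\in[p,q]}\int_p^v(C-1).\tag{6}$$

Let $G(v)=\int_p^v(1-c)$, which is nonnegative by (5), and let $H(v)=\min_{v\le w\le q}G(w)$. The function $H$ is continuous, piecewise linear and nondecreasing, with $H(p)=0$, $H\le G$ and $H(q)=G(q)$. It equals $G$ wherever it is strictly increasing. Put $d=c+H'$, ignoring the finitely many points where $H'$ is undefined. Then
$$\int_p^vd=(v-p)-G(v)+H(v)\le v-p,\tag{7}$$
with equality for $v=q$.

Let $B=\{s:H'(s)=0\}$. On $B$ we have $d=c$. Outside $B$ we have $H'=1-c>0$, so $d=1$ and $c<1$, and the hypothesis gives $C\le1$. Therefore, by (7),
$$\max_v\int_p^v(C-1)\le\max_v\int_p^v(C-d)\le\int_B(C-c)^+ .$$
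If $f$ is the fractional part of $c(s)$, the hypothesis gives $\mathbb E(C(s)-c(s))^+=f(1-f)\le\frac14$. So the maximum in (6) has expectation at most $|B|/4$. Finally, since (7) is tight at $q$ and $d=1$ outside $B$,
$$|B|=\int_Bd=\int_Bc\le\int_p^qc .\qquad\square$$

In general no distribution satisfies the hypothesis of Lemma 1 for all $T$ at once. The next lemma reduces to systems for which one does, by cutting the axis where (5) is tight. The sets $L$ and $R$ record the windows that have been cut.

**Lemma 2.** *Let $L\subseteq\{i:l_i=p\}$ and $R\subseteq\{i:r_i=q\}$, and let $x$ be admissible with $x(L)\le1$ and $x(R)\le1$. Then there is a random plan $(X,Y)$ that always satisfies $X(L)\le1$ and $X(R)\le1$, and for which $\mathbb EX=x$ and $\mathbb EY_i=\frac34|W_i|x_i$ for all $i$.*

*Proof.* Call the window endpoints in the open interval $(p,q)$ *breakpoints*. We use induction on their number. Condition (5) is needed only at the breakpoints and at $q$, so the vectors $x$ satisfying the hypotheses form a polytope. The conclusion is preserved under convex combinations. Hence we may assume that $x$ is an extreme point of this polytope.

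*Case 1: (5) is tight at a breakpoint $v$.* Let $M=\{i:l_i<v<r_i\}$. Comparing (5) at $v$ and slightly above $v$ gives $x(M)\le1$. Consider two systems:

- the nonempty windows $W_i\cap(p,v]$ on $(p,v]$, with end sets $L$ and $M$;
- the nonempty windows $W_i\cap(v,q]$ on $(v,q]$, with end sets $M$ and $R$.

The restriction of $x$ is admissible for the first system. It is also admissible for the second, because (5) is tight at $v$. Both systems have fewer breakpoints, so they have random plans $(X',Y')$ and $(X'',Y'')$ as in the statement.

The indices common to the two systems are those of $M$. In either plan at most one element of $M$ is set up, and it is $i$ with probability $x_i$. Thus $X'$ and $X''$ have the same distribution on $M$, and the plans can be coupled so that they agree there. Let $X$ be their common extension and let $Y=Y'+Y''$, with missing components taken as zero.

The bounds on $Y_i$, the conditions on $L$ and $R$, and the expectations are immediate. For $w\le v$, constraint (4) at $w$ is inherited from $Y'$. For $w>v$,
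$$\sum_{r_i\le w}Y_i\le\sum_iY_i'+\sum_{r_i\le w}Y''_i\le(v-p)+(w-v).$$

*Case 2: (5) is tight at no breakpoint.* Let $O=\{i:x_i=1\}$ and $J=\{i:0<x_i<1\}$. Apart from the bounds, only three constraints can be tight: (5) at $q$, $x(L)\le1$ and $x(R)\le1$. Restricted to $J$, the tight ones have full column rank, so $J$ has at most three elements. If $x(L)=1$ and $L$ meets $J$, then $x(L\cap J)=1$, and so $L\cap J$ has at least two elements. The same holds for $R$.

We claim that there are a number $\theta\in[0,1]$ and a partition $J=J_1\cup J_2$ such that $x=\theta$ on $J_1$, $x=1-\theta$ on $J_2$, and the windows within each part are pairwise disjoint.

- If $J$ has at most one element, this is clear.
- If $J$ has two elements, then one of the two end constraints is tight and meets $J$. So the two values sum to one, and we put one element in each part.
- If $J$ has three elements, all three constraints are tight and independent on $J$. The sets $L\cap J$ and $R\cap J$ are distinct and both have $x$-sum one, so neither contains the other. Hence $L\cap J=\{i,k\}$ and $R\cap J=\{j,k\}$, with $x_i=x_j=1-x_k$ and $W_k=(p,q]$. Now (5) at $q$ gives
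$$x_k(q-p)+(1-x_k)(|W_i|+|W_j|)\le q-p,$$
that is, $|W_i|+|W_j|\le q-p$. As $W_i$ starts at $p$ and $W_j$ ends at $q$, they are disjoint. Take $J_1=\{k\}$ and $J_2=\{i,j\}$.

Let $X=O\cup J_1$ with probability $\theta$ and $X=O\cup J_2$ otherwise. Then $\mathbb EX=x$. Every point lies in at most one window of $J_1$ and at most one window of $J_2$, so Lemma 1 applies.

It remains to check the end conditions. If $L$ meets $O$, then $L$ has exactly one element with positive $x_i$. Otherwise $L$ has at most one element in each of $J_1$ and $J_2$, since any two of its windows intersect. Hence $X(L)\le1$, and likewise $X(R)\le1$. □

**Theorem 1.** *For all demands and capacities, $(x,y)\in UF$ implies $(x,\frac34y)\in conv(F)$.*

*Proof.* For each $i$ with $y_i>0$ let $b_i=y_i/x_i\le a_i$ and $W_i=(u_i-b_i,u_i]$. This is a window system on $(0,u_n]$. The left-hand side of (5) equals
$$\sum_{i\in N}\big(y_i-(u_i-v)^+x_i\big)^+ .$$
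For $v=u_\ell$ this is at most $u_\ell$, by (3) with $T=\{i>\ell: y_i>(u_i-u_\ell)x_i\}$. Between consecutive values $u_\ell$ it is convex in $v$. So $x$ is admissible. Apply Lemma 2 with $L=R=\emptyset$, and note that every plan, padded with zeros, is a point of $F$. □

*Example 1.* Let $u=(2,2)$, $a=(2,1)$, $x=(\frac12,1)$ and $y=(1,1)$. When all $u_i$ are equal, (3) is implied by $LF$, so $(x,y)\in UF$. The rank inequality $y_1+y_2\le1+x_1$ shows that $\sigma(UF)\le3/4$. Hence the constant in Theorem 1 is best possible. □

*Remark 1.* Consider several items, each with its own set $F$, linked by constraints $Ax+By\le b$ with $B\ge0$. These may express shared capacities, setup times or a setup budget. Suppose that a revenue $wy$ with $w\ge0$ is maximized. Scaling $y$ by $3/4$ preserves the linking constraints. So replacing $UF$ by $conv(F)$ for every item, as a Dantzig–Wolfe decomposition by items does, lowers the upper bound by at most one quarter. □

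### 2.3. The linear programming relaxation

Let $\kappa_k:=\big(\frac k{k+1}\big)^{k+1}$. This sequence increases from $\kappa_0=0$ to $1/e$. Estimate (8) below is a finite form of Riesz's inequality for the one-sided maximal function [17].

**Lemma 3.** *Let $D_1,\dots,D_k$ be disjoint nonempty left-open, right-closed intervals in $(0,t]$, and let $A=(0,t]\setminus\bigcup_iD_i$. For each $i$ let $V_i\subseteq(0,t]$ be such an interval that contains $D_i$ and has the same right endpoint. Put $\theta_i=|A\cap V_i|/|V_i|$. Then*
$$\sum_i|D_i|\,\theta_i\le\kappa_kt .$$

*Proof.* We may assume that $k\ge1$ and $|A|>0$. If the left endpoint of $V_i$ is interior to some $D_j$, move it to the right endpoint of $D_j$. This preserves the hypotheses and does not decrease $\theta_i$. So we may assume that $V_i$ contains every $D_j$ that it meets.

Fix $\theta\in(0,1]$. Among the indices with $\theta_i\ge\theta$, select the one whose $D_i$ is rightmost, discard all $j$ with $D_j\subseteq V_i$, and repeat. The selected intervals $V_i$ are disjoint and cover every $D_j$ with $\theta_j\ge\theta$. Each satisfies $|V_i\setminus A|\le(1/\theta-1)|V_i\cap A|$. Therefore
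$$\sum_{j:\,\theta_j\ge\theta}|D_j|\le(1/\theta-1)\,|A|.\tag{8}$$

Renumber so that $\theta_1\ge\dots\ge\theta_k$, and let $s_i=|A|+|D_1|+\dots+|D_i|$. Then $s_k=t$, and (8) gives $\theta_i\le s_0/s_i$. With $z=(s_0/t)^{1/k}$, the inequality of arithmetic and geometric means yields
$$\sum_i|D_i|\theta_i\le s_0\sum_{i=1}^k\Big(1-\frac{s_{i-1}}{s_i}\Big)\le s_0k(1-z)=t\,k z^k(1-z)\le\kappa_kt .\qquad\square$$

**Theorem 2.** *If $(x,y)\in LF$ and at most $k$ components of $x$ are fractional, then $(x,(1-\kappa_k)y)$ satisfies all rank inequalities. Moreover, for all demands and capacities,*
$$\sigma(LF)\ge1-(1-1/n)^n>1-1/e .$$

*Proof.* Setting $y_i=0$ outside the set $S$ of a rank inequality keeps the point in $LF$. So it suffices to find $(x,y')\in conv(F)$ such that $y'(N)\ge(1-\kappa_k)y(N)$ and $y'_i=0$ whenever $y_i=0$. This property is preserved under convex combinations, and the extreme points in a decomposition of $(x,y)$ also have at most $k$ fractional setups. Hence let $(x,y)$ be an extreme point of $LF$. Put $t_i=y([1,i])$, $t=t_n$ and $J=\{i:0<x_i<1\}$.

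*Structure of the point.* Let $i\in J$. Then $y_i=a_ix_i$, since otherwise $x_i$ could be perturbed in both directions. Let $j$ be the next element of $J$, or $j=n+1$ if there is none. Some constraint $t_h\le u_h$ with $h\in[i,j-1]$ is tight. Otherwise we could add $\pm\epsilon(1/a_i,1)$ to $(x_i,y_i)$ and, if $j\le n$, add $\mp\epsilon(1/a_j,1)$ to $(x_j,y_j)$. Thus
$$t_{j-1}\ge u_i\ge a_i.\tag{9}$$
In particular $J\ne N$, as otherwise (9) would give $y_1\ge a_1$. So the second assertion follows from the first with $k=n-1$.

*Windows.* For $i\in J$ let
$$r_i=\max\{a_i,t_i\},\qquad W_i=(r_i-a_i,r_i],\qquad E_i=(r_i-y_i,r_i].$$
By (9), $W_i\subseteq(0,\min\{u_i,t\}]$ and $E_i\subseteq(t_{i-1},t_{j-1}]$, where $j$ is as above. So the intervals $E_i$ are disjoint.

Split $Z=(0,t]\setminus\bigcup_{i\in J}E_i$ from left to right into sets $Z_h$ of length $y_h$, taking $h\in N\setminus J$ in increasing order. The intervals $E_i$ with $i>h$ lie to the right of $t_h$. Hence $|Z\cap(0,t_h]|\ge y([1,h]\setminus J)$, and we may take $Z_h\subseteq(0,t_h]\subseteq(0,u_h]$.

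Given $X\subseteq J$, set up the periods of $X$ and those with $x_h=1$. Assign each point of $Z\cup\bigcup_{i\in X}W_i$ to one of these periods whose set $Z_h$ or $W_i$ contains it, and let each period produce the length assigned to it. This is a point of $F$, because the periods $1,\dots,h$ use only points of $(0,u_h]$.

*Choice of $X$.* Let $c(s)=\sum_{i\in J:\,s\in W_i}x_i$. Interval matrices are totally unimodular. So there is a random $X\subseteq J$ with marginals $x_i$ that covers every $s$ either $\lfloor c(s)\rfloor$ or $\lceil c(s)\rceil$ times. It covers $s$ with probability $\min\{1,c(s)\}$. The expected production is therefore
$$t-\int_B(1-c),\qquad\text{where } B=\Big\{s\in\bigcup_{i\in J}E_i:\ c(s)<1\Big\}.$$

*The loss.* No window ends in the interior of $E_i$, so $c$ is nondecreasing on $E_i$. Hence $D_i=B\cap E_i$ is an initial segment of $E_i$. For each nonempty $D_i$ let $V_i$ be the part of $W_i$ up to the right endpoint of $D_i$. Since $|D_i|\le y_i\le a_i$,
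$$x_i=\frac{y_i}{a_i}\ge\frac{|D_i|}{a_i-y_i+|D_i|}=\frac{|D_i|}{|V_i|}.$$
Summing over the nonempty $D_i$ and applying Lemma 3,
$$\int_B(1-c)\le\sum_i\big(|D_i|-x_i|V_i\cap B|\big)\le\sum_i|D_i|\,\frac{|V_i\setminus B|}{|V_i|}\le\kappa_kt .\qquad\square$$

*Example 2.* For $n\ge2$ let $a_i=u_i=(1-1/n)^{n-i}$, $y_i=u_i-u_{i-1}$ and $x_i=y_i/a_i$. Then $x_1=1$, $x_i=1/n$ for $i\ge2$, and $y(N)=1$. Inequality (3) with $\ell=1$ and $T=[2,n]$ has right-hand side
$$\frac1n\sum_{i=1}^nu_i=1-(1-1/n)^n=1-\kappa_{n-1}.$$
So both bounds of Theorem 2 are attained, for every $n\ge2$ and every $k\ge1$. □

For general valid inequalities we have a weaker bound. Its proof is the usual sequential scheme of contention resolution; see Alaei [1].

**Proposition 2.** *For all demands and capacities, $\rho(LF)\ge1/2$.*

*Proof.* Let $(x,y)\in LF$, and let the $X_i$ be independent with $\mathbb EX_i=x_i$. Suppose that $Y_1,\dots,Y_{i-1}$ are feasible, depend only on $X_1,\dots,X_{i-1}$, and satisfy $\mathbb EY_j=y_j/2$. Their sum $Q$ satisfies $Q\le u_i$ and $\mathbb EQ\le u_i/2$. The quantity $X_ia_i(1-Q/u_i)$ is at most $\min\{a_iX_i,\,u_i-Q\}$, and its expectation is at least $a_ix_i/2\ge y_i/2$. Let $Y_i$ be the constant multiple of it with expectation $y_i/2$. □

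### 2.4. Bottleneck covers

We now show that inequalities (2) do not improve the constants $3/4$ and $1-1/e$. The reason is that they contain few setup variables. See Dey et al. [9] for a general study of sparse cuts.

**Lemma 4.** *At most $\lceil u_n/\min_ia_i\rceil$ setup variables have a nonzero coefficient in (2).*

*Proof.* A nonzero coefficient of $x_{s_i}$ requires $\lambda_i<a_{s_i}$. This implies $\sum_{j>i}a_{s_j}<u_{s_p}$, and so $p-i<u_n/\min_ja_j$. □

**Lemma 5.** *Let $(x,y)\in LF$, where every $x_i$ is either one or at most $\delta$, and let $\nu\delta\le1$. Then $(x,(1-\nu\delta)y)$ satisfies every valid inequality in which at most $\nu$ setup variables appear.*

*Proof.* Let $C$ be the set of $i$ such that $x_i<1$ and $x_i$ appears in the inequality. Then $x(C)\le\nu\delta$. Define a random point of $F$ in which all periods outside $C$ are set up, as follows.

- With probability $x_i$, for $i\in C$, period $i$ is set up as well and produces $a_i$, and no other period produces.
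- With probability $1-x(C)$, no period of $C$ is set up, and each $j\notin C$ produces $y_j$.

The expected production is at least $(1-\nu\delta)y$ in every component. The expected setups agree with $x$ on all variables that appear in the inequality. □

Let $BF_m$ be $BF$ together with all valid inequalities obtained from (2) by adding terms $\pi_ix_i+\mu_iy_i$ for at most $m$ periods. Thus $BF_0=BF$, and $BF_m$ allows every lifting with at most $m$ pairs of variables.

**Theorem 3.** *For every fixed $m\ge0$, with infima taken over all instances,*

1. *$\inf\sigma(BF_m)=\inf\sigma(LF)=1-1/e$;*
2. *$1/2\le\inf\rho(LF)\le\inf\rho(BF_m)\le1-1/e$;*
3. *$\inf\rho(UF\cap BF_m)=\inf\sigma(UF\cap BF_m)=3/4$.*

*Proof.* The lower bounds are Theorem 2, Proposition 2 and Theorem 1.

For the upper bounds take an instance and a point $(x,y)\in LF$. *Replicate* them: replace each period with $x_i<1$ by $K$ consecutive copies, each with data $(u_i,a_i)$ and values $(x_i/K,y_i/K)$. The new point $(x^K,y^K)$ lies in the new $LF$. The number $\nu=\lceil u_n/\min_ia_i\rceil+m$ does not depend on $K$. By Lemmas 4 and 5, for $K>\nu$,
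$$(x^K,(1-\nu/K)y^K)\in BF_m .$$

Suppose that a rank inequality $y(N)\le\pi_0+\pi x$ remains valid when every copy inherits the coefficient of its period. Then the replicated instance satisfies
$$\sigma(BF_m)\le\frac{\pi_0+\pi x}{(1-\nu/K)\,y(N)}.\tag{10}$$

The inequality of Example 2 remains of the form (3). Letting $K\to\infty$ and then $n\to\infty$ proves parts 1 and 2.

The inequality of Example 1 also remains valid, since production is at most 1 if no copy is set up and at most 2 otherwise. All $u_i$ remain equal, so $UF\cap BF_m=BF_m$. Letting $K\to\infty$ in (10) proves part 3. □

*Remark 2.* The comparison concerns the worst case only. The inequality of Example 1 is a bottleneck cover inequality that is not implied by $UF$. Theorem 3 says that, to improve the worst-case constants in parts 1 and 3, one must lift with an unbounded number of pairs. The simultaneous lifting of [4] is of this kind. □

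## 3. Special cases

### 3.1. Uncapacitated case

Let $a_i=u_i$ for all $i$. Then $conv(F)=UF$ by [5], so the rank inequalities and the bounds describe the polytope, and $\rho=\sigma$. Example 2 and its replications are uncapacitated. Hence Theorem 2 and the proof of Theorem 3 give the following.

**Corollary 1.** *Over uncapacitated instances with $n$ periods, the minimum of $\rho(LF)$ is $1-(1-1/n)^n$. Over all uncapacitated instances, $\inf\rho(BF_m)=1-1/e$ for every fixed $m$.*

### 3.2. Constant-capacity case

Let $a_i=a$ for all $i$. Under our assumptions this includes the restriction $a\le u_1$. Without it, the capacities would first be reduced to $\min\{a,u_i\}$, and the class would contain the uncapacitated instances.

**Theorem 4.** *Over instances with $a_i=a\le u_1$ for all $i$, and for every fixed $m$,*
$$\inf\rho(LF)=\inf\rho(BF_m)=\sqrt3-1 .$$

*Proof.* Scale so that $a=1$. Let $\alpha=\sqrt3-1$, so that $1-\alpha^2/2=\alpha$.

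(*Upper bound*) For a large integer $g$ let $n=1+\lfloor\alpha g\rfloor$ and $u_i=1+(i-1)/g$. Take $x_1=y_1=1$ and $x_i=y_i=1/g$ for $i\ge2$. In (3) with $\ell=1$ and $T=[2,n]$, the ratio of the right-hand side to the left-hand side tends to $(1+\alpha^2/2)/(1+\alpha)=\alpha$ as $g\to\infty$. Replication stays within the class, so (10) applies.

(*Lower bound*) Let $(x,y)\in LF$. We may assume that $x=y$. Put $t_i=y([1,i])$, so that $u_i\ge\max\{1,t_i\}$. If $t_n\le1$, then $(x,y)\in conv(F)$, by setting up at most one period at a time. Otherwise let $j$ satisfy $t_{j-1}<1\le t_j$, and put $p=1-t_{j-1}$ and $q=t_j-1$. Then $p>0$ and $p+q\le1$. For $s\in(0,t_n]$ let $i(s)$ be the period $i$ with $s\in(t_{i-1},t_i]$.

Draw $\omega_0$ uniformly from $(0,1]$, and then draw $\omega\in(0,1]$ as follows.

- If $\omega_0>1-p$, draw $\omega$ uniformly from $(q,1]$.
- Otherwise draw $\omega$ with density $\big(1-\frac p{1-q}\mathbf 1_{\{\omega>q\}}\big)/(1-p)$.

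Then $\omega$ is uniform on $(0,1]$. Set up $i(\omega_0)$ and the periods $i(\omega+h)$ for integers $h\ge1$ with $\omega+h\le t_n$. These periods are distinct, because $y_i\le1$ and because $\omega_0>1-p$ and $\omega\le q$ never occur together. So period $i$ is set up with probability $y_i$.

Let $i(\omega_0)$ produce $f(\omega)=\min\{1,1+\omega-\alpha\}$, and let every other period that is set up produce $\alpha$. This is feasible, since the production up to $i(\omega+h)$ is at most $1+\omega+(h-1)\alpha\le\omega+h\le u_{i(\omega+h)}$. Each period $i>j$ produces $\alpha y_i$ in expectation. As $\mathbb Ef(\omega)=1-\alpha^2/2=\alpha$, the same holds for $i\le j$ if $q=0$.

If $q>0$, let $f_1\le\alpha\le f_2$ be the averages of $f$ over $(0,q]$ and $(q,1]$. Period $j$ exceeds its target by $\Delta=p(f_2-\alpha)$. The earlier periods fall short by $\Delta$ in total, in proportion to their $y_i$, because the law of $\omega$ is the same for all $\omega_0\le1-p$.

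When $\omega\le q$ we have $i(\omega_0)<j=i(\omega+1)$. On this event move $\gamma(1-f(\omega))$ units from $j$ to $i(\omega_0)$, where $\gamma\in[0,1]$ is a constant. This preserves feasibility, as $1-f(\omega)\le\alpha$ and $u_1\ge1$. It moves $\gamma q(1-f_1)$ units in expectation, again in proportion to the $y_i$. Since
$$\Delta\le(1-q)(f_2-\alpha)=q(\alpha-f_1)\le q(1-f_1),$$
some $\gamma$ moves exactly $\Delta$. Hence $(x,\alpha y)\in conv(F)$. □

Since $\sqrt3-1<3/4$, the $(\ell,S)$ inequalities have the better worst case in this class too.

## 4. Conclusions

The $(\ell,S)$ inequalities describe the bottleneck flow polytope up to a factor $3/4$ in the production variables, whatever the capacities, and this factor is exact. Unlifted bottleneck covers do not improve it. Nor do they improve the factor $1-1/e$ by which the linear programming relaxation approximates all rank inequalities.

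Two questions remain. The first is whether $\rho(LF)\ge1-1/e$ for arbitrary capacities. We have proved only $1/2$, and by Theorem 2 a counterexample would need a facet with at least two distinct positive production coefficients. The second is how far above $3/4$ the factor rises when bottleneck covers with unrestricted lifting are added to $UF$.
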